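# Every Continuous Gaussian Process Can Be Induced by Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random neural network can become Gaussian by growing wide. Zhang, Wang and Fan proposed that it can also do so by growing deep, if shortcuts sum its hidden layers at the output, and asked whether the resulting processes are more expressive. We determine the class of these limits. Every centered Gaussian process with continuous paths on $[0,1]^d$ is exactly the infinite-depth limit of a centered ReLU, tanh or sigmoid network of width $d+5$, whose layers are i.i.d. with a law that does not depend on the depth. For ReLU networks made of i.i.d. blocks of at least three layers, the minimal width with this property is exactly $d+1$. For ReLU there is also a threshold at spectral norm one: layers of norm less than $1$ yield only constant processes, whereas layers of norm at most $1+\varepsilon$ yield all of them. In particular, depth reproduces every standard width-induced process, as well as rough processes that are not of that kind.

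## I. INTRODUCTION

Gaussian processes link neural networks to kernel methods. Neal [2] showed that a random network with one hidden layer tends to a Gaussian process as its width grows, and Lee *et al.* [3] extended this to any fixed number of layers. We write NNGP$^{(w)}$ for these *neural network Gaussian processes* induced by width.

Motivated by a symmetry between width and depth, Zhang, Wang and Fan [1] introduced a counterpart induced by depth, NNGP$^{(d)}$. Their network has finite width, and every $\hbar$-th layer is joined to the output by a unit shortcut. They took the layers to be contractive and invoked a central limit theorem for weakly dependent sequences. They then asked whether NNGP$^{(d)}$ is more expressive than NNGP$^{(w)}$. Their experiments suggested that the two are similar. A theoretical answer requires knowing which kernels depth can produce.

If each layer could be designed separately, one could compute the terms of a Gaussian series one after another. The counterpart of Neal's i.i.d. neurons, however, is a sequence of i.i.d. layers, and this is a severe constraint. A layer knows neither its position nor the total depth. Any layer drawn with positive probability recurs with positive frequency forever, so an approximation error threatens to be permanent. Carrying the input along and evaluating a fresh random neuron in each layer merely returns the kernel of a shallow network.

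We show that i.i.d. layers nevertheless produce every continuous Gaussian process. A few neurons hold the input, a clock and a single random walk. The slow Fourier modes of that walk supply infinitely many asymptotically independent Brownian motions. Rarely drawn neurons attach a prescribed function of the input to each mode. Each such neuron falls silent as the clock advances, so coarse approximations disappear from the limit.

**Main Contributions.** Theorem 1 proves this universality at width $d+5$ for the three activations listed in [1]. Theorem 2 identifies the minimal width for ReLU when $\hbar\ge3$. Theorem 3 shows that the contraction hypothesis of [1] is exactly the boundary between constant and arbitrary ReLU kernels. Corollary 1 answers the expressiveness question.

## II. PRELIMINARIES

Let $X=[0,1]^d$, and let $\mathcal C$ be the space of continuous functions on $X$ with the norm $\|\cdot\|_\infty$. The symbol $\Rightarrow$ denotes convergence in law in $\mathcal C$, which includes uniform tightness. For random functions, $o_P$ refers to $\|\cdot\|_\infty$. Matrices carry the spectral norm, and constants $C$ may change from line to line. We also use the Hölder norm
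$$\|F\|_H=\|F\|_\infty+\sup_{x\ne x'}\frac{|F(x)-F(x')|}{|x-x'|^{1/12}} .$$

The network of [1], with width $n$, separation $\hbar$ and $L$ shortcuts, is
$$z^0=\sigma(W^0x+b^0),\qquad z^l=\sigma(W^lz^{l-1}+b^l)\in\mathbb R^n,\qquad f_L(x)=\frac1{\sqrt{nL}}\sum_{l=1}^L\mathbf 1^\top z^{l\hbar}(x). \tag{1}$$
The layers $(l-1)\hbar+1,\dots,l\hbar$ form the $l$-th *cell*.

**Definition 1.** A **homogeneous prior** consists of a deterministic input layer $(W^0,b^0)$ and an i.i.d. sequence of cells, neither depending on $L$. For $\hbar=1$, this means that the layers are i.i.d.

**Definition 2.** Throughout, $G$ is a centered Gaussian process on $X$ with continuous paths. A prior **induces** $G$ if $f_L-\mu_L\Rightarrow G$ for some deterministic $\mu_L\in\mathcal C$.

Centering cannot be avoided for ReLU or the sigmoid, since then $f_L\ge0$.

**Definition 3.** $G$ is **nondegenerate** if $\operatorname{Var}\int\varphi G>0$ for every nonzero $\varphi\in C_c^\infty((0,1)^d)$.

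The squared exponential and Matérn processes and the Brownian sheet are nondegenerate.

We use three standard facts.

**(F1)** $G$ has an expansion $\sum_j\Gamma_je_j$, with $e_j\in\mathcal C$ and independent standard Gaussians $\Gamma_j$, which converges in mean in $\mathcal C$ [4, Ch. 3]. Hence, for any dense subspace $\mathcal E\subset\mathcal C$, there are $r_1\le r_2\le\cdots$ and $e_{j,J}\in\mathcal E$ such that
$$\mathbb E\Big\|G-\sum_{j\le r_J}\Gamma_je_{j,J}\Big\|_\infty\le2^{-J}. \tag{2}$$

**(F2)** Independent random functions $F_l$ on $X$ satisfy
$$\mathbb E\Big\|\sum_l(F_l-\mathbb EF_l)\Big\|_\infty\le C_d\Big(\sum_l\mathbb E\|F_l\|_H^2\Big)^{1/2}.$$
This is symmetrization followed by Dudley's entropy bound [4, Ch. 6 and 11].

**(F3)** Suppose that a vector martingale has bounded increments and predictable covariation $LI+o_P(L)$ at time $L$. Then its diffusive rescaling converges to standard Brownian motion [5, Ch. 7].

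## III. MAIN RESULTS

We first prove universality and then determine how much width and how large a spectral norm it needs. Since $G$ is arbitrary, we ignore the constant $1/\sqrt n$ in (1) in all constructions.

### A. Universality with Increasing Depth

**Theorem 1.** *Let $\sigma$ be ReLU, tanh or the sigmoid, let $\hbar=1$, and let $n=d+5$. Every centered Gaussian process on $X$ with continuous paths is induced by a homogeneous prior. For tanh one can take $\mu_L=0$.*

Theorem 1 assumes no smoothness of the kernel, and the limit is $G$ itself rather than an approximation of it. Since any limit in $\mathcal C$ has continuous paths, the theorem describes all centered Gaussian limits.

The proof has three ingredients. Lemma 1 assembles $G$ from scalar invariance principles. Lemma 2 extracts these from one random walk. Lemma 3 realizes the required functions of the walk as averages of neurons.

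For real random variables $a_j(l)$, $j,l\ge1$, put $\beta_j(L)=\sum_{1\le l<L}a_j(l)$ and interpolate linearly. We call $(a_j(l))$ a *Brownian array* if, for every $r$, the process $(L^{-1/2}\beta_j(sL))_{j\le r}$, $s\in[0,1]$, converges in law to standard Brownian motion in $\mathbb R^r$.

**Lemma 1.** *Fix a Brownian array and functions satisfying (2). There are numbers $L_J^*$ and $\delta_J\in(0,1/2]$ with the following property. Let $L_J\ge L_J^*$ be strictly increasing integers. Let $\Theta_J$ be strictly increasing random positive integers with $\mathbb P(|\Theta_J-L_J|>\delta_JL_J)\le2^{-J}$. Then*
$$Z_L=\sum_{J\ge1}\sum_{j\le r_J}\big[\beta_j(L\wedge\Theta_{J+1})-\beta_j(L\wedge\Theta_J)\big]e_{j,J} \tag{3}$$
*satisfies $Z_L/\sqrt L\Rightarrow G$.*

*Proof.* Put $C_J=1+2\sum_{I\le J}\sum_{j\le r_I}\|e_{j,I}\|_\infty$. By convergence and tightness of the rescaled paths, we can choose $\delta_J$ and $L_J^*$ so that the following hold for all $L\ge L_J^*$.

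(a) The law of the first $r_J$ rescaled paths is within $1/(JC_J)$ of Wiener measure in the bounded Lipschitz distance.

(b) With probability at least $1-2^{-J}$, each of $\beta_1,\dots,\beta_{r_J}$ oscillates by at most $2^{-J}\sqrt L/C_J$ on $[(1-\delta_J)L,(1+\delta_J)L]$.

First let $\Theta_J=L_J$ for all $J$. For $L_J\le L<L_{J+1}$, the function $Z_L/\sqrt L$ is the image of the first $r_J$ rescaled paths under a linear map of norm at most $C_J$. By (a), its law is within $1/J$ of the law of
$$\sum_{I\le J}\sqrt{p_I}\,G_I,\qquad p_I=\frac{(L\wedge L_{I+1})-L_I}{L},$$
where the $G_I$ are independent and distributed as the finite sums in (2). Couple the $G_I$ with independent copies of $G$. Replacing them by these copies gives a process distributed as $\sqrt{1-L_1/L}\,G$, at a cost of at most $\sum_I\sqrt{p_I}\,2^{-I}$ in mean. This cost tends to zero because each $p_I$ does.

For general $\Theta_J$, the function $Z_L$ differs from the one just treated by at most
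$$\sum_JC_J\max_{j\le r_J}|\beta_j(L\wedge\Theta_J)-\beta_j(L\wedge L_J)| .$$
By (b) and the Borel–Cantelli lemma, almost surely the following holds for all large $J$: the $J$-th term vanishes for $L\le L_J/2$, and is at most $2^{-J}\sqrt{2L}$ otherwise. Each single term is bounded in $L$. Hence the sum is $o(\sqrt L)$ almost surely. $\square$

Let $c_l$ be a simple random walk started at $1/2$, and let $(\rho_l)$ be any process with the law of $(|c_l|)$.

**Lemma 2.** *Let $1\le\omega_k\le k+1$ with $\omega_k\to\infty$, and put $\theta_k=\omega_k2^{-k/2}$. Then*
$$a_j(l)=\frac{j\theta_k}{\sqrt2}\cos(j\theta_k\rho_l),\qquad 2^k\le l<2^{k+1},$$
*is a Brownian array.*

*Proof.* Since the cosine is even, we may replace $\rho_l$ by $c_l$. Write $\xi_{l+1}=c_{l+1}-c_l$. For $0<\theta<1$, the addition formula gives
$$\tan(\theta/2)\cos(\theta c_l)=\frac{\cos(\theta c_l)-\cos(\theta c_{l+1})}{\sin\theta}-\xi_{l+1}\sin(\theta c_l). \tag{4}$$
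Apply this with $\theta=j\theta_k$, discarding finitely many windows $[2^k,2^{k+1})$. The first term on the right telescopes to $O(2^{k/2}/\omega_k)$ on any initial part of window $k$. Replacing $\tan(\theta/2)$ by $\theta/2$ costs $O(\omega_k^32^{-k/2})$ on that window. Thus $\beta_j(L)$ is, up to a deterministic bound $o(\sqrt L)$, the martingale with increments $-\sqrt2\,\xi_{l+1}\sin(j\theta_kc_l)$.

The predictable covariation of the $i$-th and $j$-th martingales has increments
$$\cos((i-j)\theta_kc_l)-\cos((i+j)\theta_kc_l).$$
Fix an integer $m\ge1$. By (4) again, the sum of $\cos(m\theta_kc_l)$ over an initial part of window $k$ has $L^2$ norm $O(\theta_k^{-2}+\theta_k^{-1}2^{k/2})=O(2^k/\omega_k)$. The covariation matrix is therefore $LI+o_P(L)$, and (F3) applies. $\square$

We now describe the networks. In each, a group of neurons called the *driver* takes input only from itself. Its state is $y_l=y_l(x)$, and its random parameters determine a process $(\rho_l)$ as above. The other neurons add $g_l(y_l)$ to the output, where $g_l$ belongs to a class of functions called *probes*. The probe $g_l$ is drawn by layer $l+1$. The probes are i.i.d. and independent of the driver, so the layers are i.i.d.

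**The ReLU network.** Fix $\eta\in(0,1]$. The driver has $d+2$ neurons, $y_l=(x,\eta U_l,\eta V_l)$, with $U_0=1/2$ and $V_0=0$. Each layer copies $y_l$ and, according to a fair coin, increases $U_l$ or $V_l$ by one through its bias. Then
$$c_l=U_l-V_l\quad\text{and}\quad l=U_l+V_l-1/2$$
are affine functions of $y_l$, and $\mathbf 1^\top y_l$ is deterministic. We put $\rho_l=|c_l|$.

The probes are $\pm\eta\,\sigma(\ell(y))$, where $\ell$ is affine and all its coefficients, including the constant, are at most $\eta$ in absolute value. There are three more neurons $s^+,s^-,s^0$, initially zero. Layer $l+1$ sets $(s^+_{l+1},s^-_{l+1})$ to $(\sigma(\eta\ell(y_l)),0)$ for a positive probe, and to $(0,\sigma(\ell(y_l)))$ for a negative one. It always sets
$$s^0_{l+1}=\sigma\big(2\eta(1+\mathbf 1^\top y_l)-(1+\eta)s_l^-\big).$$
The argument is nonnegative because $s_l^-\le\eta(1+\mathbf 1^\top y_l)$. So each $s_l^-$ with $l<L$ enters the output with net weight $-\eta$. Up to a deterministic function, the sum of all neurons in layers $1,\dots,L$ is $\sum_{l=0}^{L-1}g_l(y_l)+(1+\eta)s_L^-$, and $s_L^-\le|g_{L-1}(y_{L-1})|/\eta$.

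**The tanh network.** For $a\in[0,1]$, let $u_0(a)=\tanh(1+a)$ and $u_{l+1}=\tanh u_l$. Uniformly in $a$,
$$\sqrt l\,u_l(a)\to\sqrt{3/2},\qquad l^{3/2}\big(u_l(a)-u_l(0)\big)\to\Phi(a), \tag{5}$$
where $\Phi$ is continuous and strictly increasing. This is the classical Fatou coordinate. To verify (5), note that $p_l=u_l^{-2}$ tends to infinity uniformly and satisfies $p_{l+1}=F(p_l)$, where
$$F(p)=\coth^2(p^{-1/2})=p+\tfrac23+O(p^{-1}),\qquad 0<F'(p)=1+O(p^{-2}).$$
So $p_l\sim2l/3$, and $p_l'=p_0'\prod_{i<l}F'(p_i)$ converges uniformly to a continuous negative function. Hence $l^{3/2}u_l'$ converges uniformly to a continuous positive function.

The driver stores $u_l(0),u_l(x_1),\dots,u_l(x_d)$. One further neuron holds a second copy of $u_l(0)$ if $d$ is even, and zero otherwise. We store half of the nonzero values with a minus sign, so that these $d+2$ neurons sum to $O(l^{-3/2})$.

The last driver neuron is
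$$q_0=\tanh1,\qquad q_{l+1}=\tanh(\zeta_{l+1}e^{-\xi_{l+1}}q_l),$$
where the $\zeta_l,\xi_l$ are independent fair signs. Put $\rho_0=1/2$ and $\rho_{l+1}=\max(\rho_l+\xi_{l+1},1/2)$. This process has the law of $(|c_l|)$. Since $\max(1,u^{-2})\le\coth^2u\le1+u^{-2}$, induction gives
$$e^{2\rho_l-1}\le q_l^{-2}\le(l+2)e^{2\rho_l-1}. \tag{6}$$
Each value of $\rho_l$ has probability at most $C/\sqrt l$. Therefore
$$\mathbb E\min(1,e^A|q_l|)\le C(1+A)/\sqrt l\qquad(A\ge0). \tag{7}$$
The $q_l$ are martingale differences, so (7) gives $\sum_{l\le L}q_l=o_P(\sqrt L)$.

The probes are $\tanh\ell_1(y)-\tanh\ell_2(y)$ with arbitrary affine $\ell_1,\ell_2$. They occupy the two remaining neurons.

In both networks the class of probes contains $0$ and is closed under negation. Provided that $\sup_l\mathbb E\|g_l(y_l)\|_\infty<\infty$, we have
$$\sum_{l=1}^L\mathbf 1^\top z^l=(\text{a deterministic function})+\sum_{1\le l<L}g_l(y_l)+o_P(\sqrt L), \tag{8}$$
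and the deterministic function is absent for tanh.

Call a family of probes $(h_t)_{t\in\mathbb N}$ *admissible* if
$$\sup_l\mathbb E\|h_t(y_l)\|_H^2=O(t^{1/4}),\qquad\text{and}\qquad\lim_{l\to\infty}\mathbb E\|h_t(y_l)\|_H^2=0\ \text{ for each }t.$$
Let $\kappa(s)=\max(s^{-3/4},s^{-1/4})$, a decreasing function.

**Lemma 3.** *Consider either network. For every bounded continuous $\Psi:X\times[0,\infty)\to\mathbb R$ and every $\delta>0$, there are finitely many admissible families $(h^i_t)$ and real numbers $\lambda_i$ such that, for all large $t$,*
$$\frac1t\sum_{l\ge1}\kappa(l/t)\,\mathbb E\Big\|\sum_i\lambda_ih^i_t(y_l)-1_{\{t\le l<2t\}}\Psi(\cdot,\rho_l/\sqrt t)\Big\|_\infty<\delta. \tag{9}$$

The proof of Lemma 3 is in Appendix A.

***Finishing the Proof of Theorem 1.*** Fix functions satisfying (2). For integers $1\le J\le\omega$, apply Lemma 3 with $\delta=1/\omega$ to
$$\Psi_{J,\omega}(x,w)=\sum_{j\le r_J}\frac{j\omega}{\sqrt2}\cos(j\omega w)\,e_{j,J}(x).$$
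Choose strictly increasing integers $k(\omega)\ge\omega+1$ so large that, for all $J\le\omega$, $k\ge k(\omega)$ and $t=2^k$, the resulting families satisfy both (9) and
$$t^{-1/2}\sum_i|\lambda_i|\Big(1+\sup_l\mathbb E\|h_t^i(y_l)\|_H^2\Big)\le k^{-2}. \tag{10}$$
This is possible because the left side is $O(t^{-1/4})$ for fixed $J$ and $\omega$.

Let $\omega_k=\max\{\omega:k(\omega)\le k\}$, with $\omega_k=1$ for $k<k(1)$. Lemma 2 gives a Brownian array, and Lemma 1 then gives numbers $L_J^*$. Choose strictly increasing $k_J\ge k(J)$ with $2^{k_J}\ge L_J^*$, and set $\Theta_J=L_J=2^{k_J}$.

*The law of a probe.* For $k_J\le k<k_{J+1}$ we have $J\le\omega_k$. Take the families and coefficients belonging to $\Psi_{J,\omega_k}$, and put $t=2^k$. Give the probe $\operatorname{sgn}(\lambda_i)h_t^i$ probability $|\lambda_i|t^{-1/2}$. By (10), these probabilities, over all $k\ge k_1$ and all $i$, sum to less than one. Give the remaining mass to the zero probe. This defines a single law, independent of $l$ and $L$. Write $\bar g$ for its mean.

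*The sampling error.* The quantity $\mathbb E\|g_l(y_l)\|_H^2$ is a sum over $k$. Its $k$-th term is at most $k^{-2}$ by (10), and tends to zero as $l\to\infty$ by admissibility. So the sum is bounded and tends to zero. In particular, (8) holds. Applying (F2) conditionally on the driver gives
$$\mathbb E\Big\|\sum_{1\le l<L}\big(g_l(y_l)-\bar g(y_l)\big)\Big\|_\infty=o(\sqrt L).$$

*The approximation error.* For $t=2^k\le l<2t$ we have
$$t^{-1/2}\Psi_{J,\omega_k}(\cdot,\rho_l/\sqrt t)=\sum_{j\le r_J}a_j(l)e_{j,J}.$$
Since $\kappa(l/t)\ge\kappa(L/t)$ for $l<L$, summing (9) over the scales gives
$$\mathbb E\Big\|\sum_{1\le l<L}\bar g(y_l)-Z_L\Big\|_\infty\le\sum_{k\ge k_1}\frac{2^{k/2}}{\omega_k\,\kappa(L/2^k)}=\sqrt L\sum_{k\ge k_1}\frac1{\omega_k}\min\Big(\frac L{2^k},\frac{2^k}L\Big)^{1/4}=o(\sqrt L).$$

Now (8) and Lemma 1 prove the theorem for ReLU and tanh. Finally, $\operatorname{sigmoid}(2u)=(1+\tanh u)/2$. So if $z^l$ are the layers of a tanh network with a homogeneous prior, then $(\mathbf 1+z^l)/2$ are those of a sigmoid network with a homogeneous prior. The output is halved and shifted by a deterministic constant. $\square$

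**Discussions.** The prior depends on $G$, and the entries within a layer are dependent. Theorem 1 thus describes what the architecture can express. It is not a statement about i.i.d. Gaussian entries. The ReLU weights are bounded, whereas the tanh and sigmoid weights have very heavy tails. The proof gives no rate of convergence.

### B. Minimal Width of NNGP$^{(d)}$

**Theorem 2.**

*(i) Let $\sigma$ be ReLU, $\hbar\ge3$ and $n=d+1$. Every centered Gaussian process on $X$ with continuous paths is induced by a homogeneous prior whose weights and biases are bounded by an absolute constant.*

*(ii) Let $\sigma$ be ReLU and $n\le d$, or let $\sigma$ be any continuous function and $n\le d-1$. Then no nondegenerate process is induced, for any $\hbar$ and any joint law of $(W^l,b^l)_{l\ge0}$.*

Thus the minimal universal width is exactly $d+1$ for ReLU with $\hbar\ge3$. For i.i.d. layers with $\hbar=1$, it lies between $d$ and $d+5$ for all three activations.

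At width $d+1$ there is no room for a separate clock or random walk. The key idea of (i) is to store $x_d$ in one of countably many disjoint intervals. The index of the interval serves as a clock, and the random times spent in the intervals generate the Gaussian fluctuations. The proof is in Appendix B.

*Proof of (ii).* Suppose that $f_L-\mu_L\Rightarrow G$ with $G$ nondegenerate. Every realization of the network satisfies one of two alternatives.

(A) Every $z^l$ is affine on $X$.

(B) There are a layer $m$, an open ball $B\subset X$ with rational center and radius, and a unit vector $v$, such that $z^m$ is constant on all segments in $B$ parallel to $v$.

For $n\le d-1$, (B) holds with $m=0$. For ReLU with $n=d$, suppose that (A) fails and let $z^m$ be the first nonaffine layer. Its preactivations are affine, and one of them is negative on some ball. On that ball $z^m$ depends on only $d-1$ affine forms, which gives (B).

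Suppose that (A) has positive probability. Take a nonzero test function $\psi$ and let $\varphi=\partial_1^2\psi$. On (A) we have $\int\varphi f_L=0$. So $\int\varphi(f_L-\mu_L)$ has an atom of mass at least $\mathbb P(\mathrm A)$ for every $L$. This is incompatible with convergence to a Gaussian of positive variance.

Otherwise, (B) holds for some fixed $m$ and $B$ on an event $E$ of positive probability. Take nonzero test functions $\psi_1,\dots,\psi_d$ with disjoint supports in $B$, and define the matrix $T(f)_{ji}=\int f\,\partial_i\psi_j$. The functions $\partial_i\psi_j$ are linearly independent, so $T(G)$ is a nonsingular Gaussian vector in $\mathbb R^{d\times d}$.

On $E$ we have $T(\mathbf 1^\top z^l)v=0$ for all $l\ge m$. Hence the least singular value $s_{\min}(T(f_L))$ tends to zero on $E$. The functions $s_{\min}(\cdot+A)$ are 1-Lipschitz uniformly in $A$, and $T(f_L-\mu_L)$ converges to $T(G)$ in the bounded Lipschitz distance. Taking $A=T(\mu_L)$, we obtain
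$$\mathbb P(E)\le\sup_A\mathbb P\big(s_{\min}(T(G)+A)\le\delta\big)\qquad\text{for every }\delta>0.$$
If $s_{\min}\le\delta$, some column is within $\sqrt d\,\delta$ of the span of the others. Given the other columns, it is Gaussian with a fixed nonsingular covariance. The supremum is therefore $O(\delta)$, as in smoothed analysis [6]. This contradicts $\mathbb P(E)>0$. $\square$

### C. Sharp Threshold for the Spectral Norm

Let $C_\sigma$ be the Lipschitz constant of $\sigma$. In [1], the layers are assumed to be *stable-pertinent*, meaning that $C_\sigma\|(W^l,b^l)\|<1$.

**Theorem 3.** *If a homogeneous prior satisfies $C_\sigma\|W^l\|<1$ almost surely for all $l\ge1$, then any process it induces is almost surely constant in $x$. In contrast, for ReLU and any $\varepsilon>0$, the prior in Theorem 1 can be chosen with $\|(W^l,b^l)\|\le1+\varepsilon$ for all $l\ge0$.*

*Proof.* In the first case, the product of the numbers $C_\sigma\|W^l\|$ over one cell has mean $\vartheta<1$. By independence, $\mathbb E|z^{l\hbar}(x)-z^{l\hbar}(x')|\le C\vartheta^l$. So $f_L(x)-f_L(x')\to0$ in mean. The limit $G(x)-G(x')$ is then deterministic, and it vanishes because it is centered.

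For the second claim, let $\eta\to0$ in the ReLU network. Uniformly over all probes and coins, $(W^l,b^l)$ is within $O(\eta)$ of a matrix with entries in $\{0,\pm1\}$ and at most one nonzero entry in each row and column. That matrix has norm one. $\square$

Under the stable-pertinent hypothesis, the limiting kernel matrix therefore has rank at most one. In particular, the $\Theta(d)$ estimate for the smallest eigenvalue in [1, Theorem 3] cannot hold for that limit on two or more inputs. After an arbitrarily small relaxation of the hypothesis, every positive semidefinite kernel matrix on distinct inputs occurs.

## IV. DEPTH VERSUS WIDTH

The comparison made experimentally in [1] can now be made at the level of model classes. By a *standard* NNGP$^{(w)}$ we mean the infinite-width limit of a fully connected network of any finite depth with independent centered Gaussian parameters [3].

**Corollary 1.** *For ReLU, tanh and the sigmoid, the standard NNGP$^{(w)}$ on $X$ form a proper subset of the processes induced by i.i.d. layers of width $d+5$.*

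*Proof.* In the kernel recursion of [3], each layer multiplies the variance of an increment by at most a constant, because $\sigma$ is Lipschitz. Hence a standard NNGP$^{(w)}$ satisfies $\mathbb E(G(x)-G(x'))^2\le C|x-x'|^2$. It has a continuous version, and Theorem 1 applies. The process with kernel $e^{-|x-x'|}$ also has continuous paths, but violates this bound. $\square$

The conclusion carries over to regression. A likelihood with Gaussian observation noise is a positive, bounded and continuous function on $\mathcal C$. So for any finite data set, the Bayesian posterior of $f_L-\mu_L$ converges to the Gaussian process posterior with the prescribed kernel.

## V. RELATED WORK

**Networks with Prescribed Gaussian Limits.** The closest universality result that we know is the ridgelet prior of Matsubara *et al.* [7], which approximates a Gaussian process with sufficiently regular covariance by networks of growing width. Alberts and Bilionis [8] built network priors from Mercer expansions. Simon *et al.* [9] realized dot-product kernels at infinite width by designing the activation. Ferko *et al.* [10] represented general random fields by abstract parametrized maps, using the Borel isomorphism theorem. In our results the activation is standard, the width depends only on $d$, and one law generates all layers or cells.

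**Limits of Increasing Depth.** Tian *et al.* [11] studied a neural tangent kernel for the architecture of [1]. Hayou [12] studied diffusion limits of residual networks of finite width, and Benning *et al.* [13] treated residual networks with weights correlated across layers. Kozdoba and Mannor [14] found a threshold between degenerate and non-Gaussian limits for compositions of Gaussian processes. These works analyze given priors, whereas we determine the set of attainable Gaussian limits.

**Sources of the Techniques.** Carrying the input through a narrow network is a device of Lu *et al.* [15], Hanin and Sellke [16], and Kidger and Lyons [17]. Hanin and Sellke proved that $d+1$ is the minimal width for uniform approximation of scalar functions by ReLU networks. The alternatives (A) and (B) follow the geometry of their lower bound. Our duality arguments follow Cybenko [18], and realizing a function as the mean of a random neuron follows Barron [19]. Identity (4) is an instance of Gordin's martingale approximation [20]. Forcing a limit law by a construction over many time scales is familiar in ergodic theory from Burton and Denker [21].

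## VI. CONCLUSIONS AND PROSPECTS

Increasing depth at a fixed width induces every continuous centered Gaussian process. Width $d+5$ suffices with i.i.d. layers, and width $d+1$ is necessary and sufficient for ReLU cells of at least three layers. We have not determined the exact minimal width for $\hbar\le2$ or for the smooth activations. It also remains open what happens at spectral norm exactly one, and whether tanh networks with bounded weights are universal.

## REFERENCES

[1] S.-Q. Zhang, F. Wang and F.-L. Fan, "Neural network Gaussian processes by increasing depth," arXiv:2108.12862, 2021.

[2] R. M. Neal, *Bayesian Learning for Neural Networks*. Springer, 1996.

[3] J. Lee, Y. Bahri, R. Novak, S. S. Schoenholz, J. Pennington and J. Sohl-Dickstein, "Deep neural networks as Gaussian processes," *ICLR*, 2018.

[4] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

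[5] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*. Wiley, 1986.

[6] A. Sankar, D. A. Spielman and S.-H. Teng, "Smoothed analysis of the condition numbers and growth factors of matrices," *SIAM J. Matrix Anal. Appl.*, vol. 28, 2006.

[7] T. Matsubara, C. J. Oates and F.-X. Briol, "The ridgelet prior: A covariance function approach to prior specification for Bayesian neural networks," arXiv:2010.08488, 2020.

[8] A. Alberts and I. Bilionis, "Bayesian neural networks with interpretable priors from Mercer kernels," arXiv:2510.23745, 2025.

[9] J. B. Simon, S. Anand and M. R. DeWeese, "Reverse engineering the neural tangent kernel," *ICML*, 2022.

[10] C. Ferko, J. Halverson and A. Mutchler, "Universality of neural network field theory," arXiv:2601.14453, 2026.

[11] Y.-M. Tian, S. Liang, S.-Q. Zhang and F.-L. Fan, "Depth-induced NTK: Bridging over-parameterized neural networks and deep neural kernels," arXiv:2511.05585, 2025.

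[12] S. Hayou, "On the infinite-depth limit of finite-width neural networks," arXiv:2210.00688, 2022.

[13] F. Benning, I. Nourdin and G. Peccati, "Correlated initialization of deep residual networks," arXiv:2609.03589, 2026.

[14] M. Kozdoba and S. Mannor, "How deep are deep GPs, really? A sharp threshold and a non-Gaussian limit for compositional GPs," arXiv:2606.08218, 2026.

[15] Z. Lu, H. Pu, F. Wang, Z. Hu and L. Wang, "The expressive power of neural networks: A view from the width," *NeurIPS*, 2017.

[16] B. Hanin and M. Sellke, "Approximating continuous functions by ReLU nets of minimal width," arXiv:1710.11278, 2017.

[17] P. Kidger and T. Lyons, "Universal approximation with deep narrow networks," *COLT*, 2020.

[18] G. Cybenko, "Approximation by superpositions of a sigmoidal function," *Math. Control Signals Systems*, vol. 2, 1989.

[19] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Trans. Inform. Theory*, vol. 39, 1993.

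[20] M. I. Gordin, "The central limit theorem for stationary processes," *Dokl. Akad. Nauk SSSR*, vol. 188, 1969.

[21] R. Burton and M. Denker, "On the central limit theorem for dynamical systems," *Trans. Amer. Math. Soc.*, vol. 302, 1987.

## APPENDICES

### A. Proof of Lemma 3

Let $B_s$ be a standard Brownian motion. Define a measure on $\mathbb R\times(0,\infty)$ by $\nu(dw,ds)=\kappa(s)\,\mathbb P(B_s\in dw)\,ds$, and let $\mathcal B=L^1(\nu;\mathcal C)$. Put $w_l=c_l$ for ReLU and $w_l=\rho_l$ for tanh.

For each network we give a dictionary of functions $\phi(x,w,s)$ in $\mathcal B$. For fixed $s$, the map $w\mapsto\phi(\cdot,w,s)$ has at most linear growth and finitely many discontinuities, and it is even for tanh. Each $\phi$ comes with a fixed linear combination $\phi_t$ of admissible families such that
$$\mathbb E\|\phi_t(y_l)\|_\infty\le C\min(1,t/l), \tag{11}$$
$$\mathbb E\|\phi_t(y_l)-\phi(\cdot,w_l/\sqrt t,s)\|_\infty\to0\qquad(s>0,\ l=\lceil st\rceil,\ t\to\infty). \tag{12}$$
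We then show that $\Psi^*(x,w,s)=1_{[1,2)}(s)\Psi(x,|w|)$ lies in the closed span of the dictionary.

These claims imply the lemma. Choose $\phi$ in the span with $\|\phi-\Psi^*\|_{\mathcal B}<\delta$, and use the corresponding $\phi_t$ in (9). Write the left side of (9) as an integral over $s$, with $l=\lceil st\rceil$. By (12) and the central limit theorem, for $s\ne1,2$ the integrand tends to $\kappa(s)\,\mathbb E\|(\phi-\Psi^*)(\cdot,B_s,s)\|_\infty$. By (11), it is dominated by the integrable function $C\kappa(s)\min(1,1/s)$. So the left side of (9) tends to $\|\phi-\Psi^*\|_{\mathcal B}$.

For the closed span we use the Hahn–Banach theorem. Since $\mathcal C$ is separable, every continuous functional on $\mathcal B$ is integration against some $\Lambda=\Lambda_{w,s}(dx)\,\nu(dw,ds)$, where the $\Lambda_{w,s}$ are signed measures on $X$ of uniformly bounded variation. We must show that $\Lambda$ annihilates $\Psi^*$ if it annihilates the dictionary.

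**ReLU.** For $v\in\mathbb R^d$, $\alpha,\gamma\in\mathbb R$ and $\alpha'>0$, take
$$\phi(x,w,s)=\sigma(v\cdot x+\alpha w-\alpha's+\gamma),\qquad\phi_t(y_l)=\phi(x,c_l/\sqrt t,l/t).$$
By homogeneity of ReLU, a fixed positive multiple of $\phi_t$ is a probe for all $t\ge1$. Put $A=|v|_1+\alpha c_l/\sqrt t-\alpha'l/t+\gamma$. The function $\phi_t(y_l)$ vanishes if $A\le0$, and has Hölder norm at most $C(1+A)$ otherwise. Choose $\lambda>0$ with $\lambda\alpha^2\le\alpha'$. Since $\mathbb Ee^{uc_l}\le e^{u/2+u^2l/2}$,
$$\mathbb E\|\phi_t(y_l)\|_H^2\le C\,\mathbb Ee^{\lambda A}\le Ce^{-\lambda\alpha'l/(2t)}.$$
This proves admissibility and (11). The same bound with $B_s$ shows that $\phi\in\mathcal B$, and (12) is immediate.

Suppose that $\Lambda$ annihilates the dictionary. The identity $e^u=\int_{\mathbb R}\sigma(u+\gamma)e^{-\gamma}d\gamma$ gives
$$\int e^{v\cdot x+\alpha w-\alpha's}\,d\Lambda=0\qquad(\alpha'>\alpha^2/2).$$
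Fubini's theorem applies because $\int\kappa(s)e^{(\alpha^2/2-\alpha')s}ds<\infty$. Thus the Laplace transform of the finite measure $e^{-s}\Lambda$ vanishes near the origin, and $\Lambda=0$.

**Tanh.** Define a linear function of the driver state by
$$Y_t=\Big(\sqrt t\,u_l(0),\ \big(t^{3/2}(u_l(x_i)-u_l(0))\big)_{i\le d}\Big).$$
By (5), $|Y_t|\le C\sqrt{t/l}$ for $l\ge t$. For $l=\lceil st\rceil$, it converges uniformly in $x$ to
$$Y(x,s)=\Big(\sqrt{3/(2s)},\ \big(s^{-3/2}\Phi(x_i)\big)_{i\le d}\Big).$$
The map $Y$ is continuous, injective and nowhere zero.

For $v\in\mathbb R^{d+1}$, $\gamma\in\mathbb R$ and $a>0$, consider the probes
$$h_t^v=\tanh(v\cdot Y_t+\gamma)-\tanh(v\cdot Y_t+\gamma+e^{a\sqrt t}q_l).$$
Put $Q=\min(1,e^{a\sqrt t}|q_l|)$. Then $\|h_t^v\|_\infty\le2Q$, and $h_t^v$ is $Ct^{3/2}$-Lipschitz in $x$. Interpolation gives $\|h_t^v\|_H\le Ct^{1/8}Q^{11/12}$. By (7), the family is admissible. Take
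$$\phi_t=h_t^v-h_t^0,\qquad\phi(x,w,s)=1_{\{|w|<a\}}\big[\tanh(v\cdot Y(x,s)+\gamma)-\tanh\gamma\big].$$

The function $\phi_t$ is a mixed second difference of $\tanh$. Since $\tanh$ and its first two derivatives are bounded, $|\phi_t|\le C\min(1,|Y_t|)\,Q$. With (7), this gives (11).

For (12), fix $\varepsilon>0$. By (6), $e^{a\sqrt t}|q_l|$ tends to infinity uniformly on $\{\rho_l/\sqrt t<a-\varepsilon\}$. There the two terms of $\phi_t$ containing $q_l$ cancel in the limit. On $\{\rho_l/\sqrt t>a+\varepsilon\}$, it tends to zero uniformly, and so does $\phi_t$. The remaining event has probability $O(\varepsilon)+o(1)$, and all functions are bounded. This proves (12).

The function $1_{\{|w|<a\}}\sup_x\min(1,|Y(x,s)|)$ is $\nu$-integrable, because each factor contributes $O(s^{-1/2})$ for large $s$. In particular $\phi\in\mathcal B$.

Suppose that $\Lambda$ annihilates the dictionary. Let $\Lambda_a$ be the $(x,s)$-marginal of $1_{\{|w|<a\}}\Lambda$. Differentiating in $\gamma$ gives
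$$\int\big[\operatorname{sech}^2(v\cdot Y+\gamma)-\operatorname{sech}^2\gamma\big]\,d\Lambda_a=0.$$
The bracket has $L^1(d\gamma)$ norm at most $C\min(1,|Y|)$, so we may integrate against $e^{-i\gamma}d\gamma$. Since $\int e^{-i\gamma}\operatorname{sech}^2\gamma\,d\gamma=\pi/\sinh(\pi/2)\ne0$, we get $\int(e^{iv\cdot Y}-1)\,d\Lambda_a=0$ for all $v$. Subtracting two such identities gives
$$\int e^{iv\cdot Y}\big(e^{iv'\cdot Y}-1\big)\,d\Lambda_a=0\qquad\text{for all }v,v'.$$
By Fourier uniqueness and injectivity of $Y$, each finite measure $(e^{iv'\cdot Y}-1)\Lambda_a$ vanishes. As $Y$ is nowhere zero, $\Lambda_a=0$.

Thus $\Lambda$ annihilates $1_{[1,2)}(s)1_{\{|w|<a\}}e(x)$ for all $a>0$ and $e\in\mathcal C$. The closed span of these functions contains $\Psi^*$. $\square$

### B. Proof of Theorem 2(i)

It suffices to treat $\hbar=3$, since identity layers can be appended to a ReLU cell. Write $x=(x',x_d)$. The neurons are $x'$, one neuron $y$, and one working neuron whose incoming value is ignored by each cell.

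**Cells.** For affine functions $\ell_1,\ell_2$ of $(x',y)$, two layers compute
$$\tau=\sigma\big(\ell_1-\sigma(\ell_1-\ell_2)\big)=\sigma(\min(\ell_1,\ell_2))$$
in the working neuron while copying $(x',y)$. The third layer outputs either
$$(x',\ y-\tau,\ 2-y+\tau)\quad\text{(a move)},\qquad\text{or}\qquad(x',\ y,\ 2-y\pm\tau)\quad\text{(a probe)}.$$
All these values will be nonnegative. The sum of the neurons is $2+\sum_{i<d}x_i$ plus an *emission*, which is $0$ for a move and $\pm\tau$ for a probe.

**Moves.** For $k\ge8$, let $D_k=[\frac1{k+1},\frac1k]$ and $m=m(k)=\lfloor k/2\rfloor$. Let $E_k$ be the affine bijection from $[-1,2]$ onto $D_k$ that is increasing for even $k$ and decreasing for odd $k$. The network is *at level $k$* if $y=E_k(x_d)$, in which case $y$ lies in the middle third of $D_k$. The input layer puts it at level $8$.

Move $k$ uses
$$\tau=\Big(1+\frac k{k+2}\Big)\,\sigma\Big(\min\Big\{y-\frac1{k+1},\ 2\Big(\frac1k-y\Big)\Big\}\Big).$$
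This vanishes outside $D_k$. On the middle third of $D_k$,
$$y-\tau=\frac1{k+1}-\frac k{k+2}\Big(y-\frac1{k+1}\Big)=E_{k+1}(E_k^{-1}(y)).$$
So move $k$ takes level $k$ to level $k+1$ and fixes all other levels. We give it probability $p_k=m^{-10}$.

**Probes.** Let $\mathcal E$ be the span of the ridge functions $\sigma(x_d+v\cdot x'+\gamma)$ with $|v|_1\le1/2$ and $-3/2\le\gamma\le1/2$.

This space is dense in $\mathcal C$. Indeed, let a signed measure annihilate it, and let $|v|_1<1/2$. Differentiating twice in $\gamma$ shows that the image of the measure under $x\mapsto x_d+v\cdot x'$ vanishes. Its Fourier transform, which is analytic, then vanishes on an open cone. So the measure is zero.

To each such ridge function and each level $k$, associate
$$\tau=m^{-2}\sigma\big(\min\{u+v\cdot x'+\gamma,\ 3(2-u)\}\big),\qquad u=E_k^{-1}(y). \tag{13}$$
At level $k$, this equals $m^{-2}$ times the ridge function and is at most $1$. It vanishes for $u\notin(-1,2)$, hence at every other level. The coefficients of $E_k^{-1}$ are $O(m^2)$. So all parameters of moves and probes are bounded by an absolute constant.

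**A Brownian array.** Let $N_l$ be the level before cell $l$. Its law does not depend on the choice of probes. Let $T_k$ be the number of $l$ with $N_l=N_{l+1}=k$. The $T_k$ are independent geometric variables with mean $m^{10}-1$ and variance asymptotic to $m^{20}$.

Define $j(m)$ by writing $m$ as $2^{j(m)-1}$ times an odd number. Put
$$a_j(l)=(-1)^k2^{j/2}m^{-5}\qquad\text{if }N_l=N_{l+1}=k\text{ and }j(m)=j,$$
and $a_j(l)=0$ otherwise.

The pair of levels $2m,2m+1$ adds $2^{j/2}m^{-5}(T_{2m}-T_{2m+1})$ to $\beta_j$ for $j=j(m)$, and nothing to the other coordinates. These increments are independent and centered. For fixed $j$, they have variance asymptotic to $2^{j+1}m^{10}$ and fourth moment $O(m^{20})$. The integers with $j(m)=j$ form an arithmetic progression of density $2^{-j}$. Hence, after pair $M$, each fixed coordinate has variance asymptotic to $2M^{11}/11$, and the fourth moments of its increments sum to $O(M^{21})=o(M^{22})$.

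By Lyapunov's condition, the sums over completed pairs obey the invariance principle in the clock $2M^{11}/11$, with independent coordinates. By Kolmogorov's strong law, the actual time at which pair $M$ is completed is almost surely asymptotic to this clock. Within any one of the first $M$ pairs, a fixed coordinate oscillates by $O(M^5\log M)=o(M^{11/2})$ almost surely. Thus $(a_j(l))$ is a Brownian array.

**The prior.** Choose $e_{j,J}\in\mathcal E$ satisfying (2), and fix an expansion of each $2^{j/2}e_{j,J}$ into ridge functions. Take $L_J^*$ and $\delta_J$ from Lemma 1.

For strictly increasing integers $M_J\ge4$, let $\Theta_J=\min\{l:N_l=2M_J\}$ and $L_J=\mathbb E\Theta_J$, which is an integer. By Chebyshev's inequality, the hypotheses of Lemma 1 hold if the $M_J$ are large enough. We also take $M_J$ to be at least the sum of the absolute coefficients in the expansion of $2^{j/2}e_{j,J}$, for each $j\le r_J$.

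Consider a level $k$ with $M_J\le m<M_{J+1}$ and $j=j(m)\le r_J$. Let $\lambda_i$ be the coefficients of $(-1)^k2^{j/2}e_{j,J}$. For the $i$-th ridge function, use the probe (13) with sign $\operatorname{sgn}\lambda_i$, and give it probability $(1-p_k)|\lambda_i|m^{-3}$. Other levels receive no probes. The total probability of all moves and probes is at most
$$2\sum_{m\ge4}(m^{-10}+m^{-2})<1.$$
The remaining mass goes to the cell with $\tau=0$. This defines a homogeneous prior.

**The limit.** Condition on the whole sequence $(N_l)$. This only specifies, for each $l$, whether cell $l$ is move $N_l$, so the cells remain independent. If cell $l$ is that move, it emits zero. Otherwise, with $k=N_l$, the probabilities of the probes are divided by $1-p_k$.

In both cases the conditional mean emission is $\sum_{j\le r_J}a_j(l)e_{j,J}$ for $\Theta_J\le l<\Theta_{J+1}$, and zero for $l<\Theta_1$. The emission has Hölder norm at most $CN_l^{-2}$, and $N_l\to\infty$. Hence (F2) gives
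$$\sum_{l=1}^L\mathbf 1^\top z^{3l}=L\Big(2+\sum_{i<d}x_i\Big)+Z_{L+1}+o_P(\sqrt L).$$
Lemma 1 completes the proof. $\square$
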